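\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Pa}{\mathbf{Pa}}

\title{Confined Greedy Equivalence Search: Every Hereditary Constraint
Fails on Some Sparse Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective Greedy Equivalence Search uses a hereditary and
equivalence-invariant property $\Pi$ of the generative structure to
prune the backward phase of Greedy Equivalence Search (GES), but it
still visits states that violate $\Pi$. We ask when the search can be
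{\em confined} to the states that satisfy $\Pi$. We show that if $\Pi$
excludes any DAG at all, then confined GES fails in the large-sample
limit on some generative structure with at most four parents per
node. We then consider the properties that can be checked one family
at a time, which include bounds on the number of parents, on clique
size and on v-width. Even if insertions and deletions are freely
interleaved, confined search identifies every structure that satisfies
$\Pi$ for exactly four of these properties: those defining the
edgeless graphs, the forests, the decomposable models and all DAGs.
For two-phase GES, the decomposable models drop out of this list.
\end{abstract}

\section{INTRODUCTION}

Greedy Equivalence Search (GES) recovers the equivalence class of the
generative Bayesian network in the limit of large data (Chickering,
2002). On the way it can pass through models that are far more complex
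than the one it returns. If we know that the generative structure $\G$
has some property $\Pi$, we would like to use that knowledge to avoid
such models.

Chickering and Meek (2015) give one safe way to use $\Pi$. For any
property that is equivalence invariant and hereditary, their
selective GES (SGES) discards an edge deletion if $\Pi$ fails
afterward on the two endpoints and their common descendants. This use
of $\Pi$ is cautious: the property is never applied to an insertion,
and it is never required of a whole state. The more obvious procedure
is to reject every operator that leads out of $\Pi$. We call this
{\em confining} the search to $\Pi$.

A few cases are known. Confining the search to forests gives the
algorithm of Chow and Liu (1968), and confining it to decomposable
models creates no false local maximum (Auvray and Wehenkel, 2008).
Confining it to the true maximum number of parents can fail
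(Chickering and Meek, 2002). One might expect that a sufficiently
loose constraint is harmless. For example, $\Pi$ might forbid only a
single induced subgraph on a thousand nodes.

In this paper, we show that no constraint is loose enough. For every
equivalence-invariant hereditary property other than the trivial one,
confined GES fails on a generative structure with at most four parents
per node. The search cannot always go around the excluded graphs,
because we can lead it to a state from which the only useful insertion
is a forbidden one.

A natural remedy is to allow deletions and insertions in any order. We
determine exactly how much this helps for {\em local} properties,
meaning those that can be checked separately on each node and its
parents. It rescues the decomposable models and nothing else. Thus,
apart from the edgeless graphs, the guarantees of Chow and Liu, of
Auvray and Wehenkel, and of Chickering are the only ones of their kind
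for local properties.

Section~\ref{sec:related} reviews related work, and
Section~\ref{sec:notation} fixes notation. In Section~\ref{sec:main}
we state our two theorems and explain how the counterexamples are
generated. Section~\ref{sec:conclude} discusses what remains open. The
proofs are in the appendices.

\section{RELATED WORK} \label{sec:related}

Several algorithms exploit structural assumptions without confining
the search. SGES needs polynomially many score evaluations when the
number of parents, the clique size or the v-width is bounded.
Chickering (2020) gives a variant of GES whose scores condition on at
most $k$ variables when $\G$ has at most $k$ parents per node. Among
constraint-based methods, Mokhtarian et al.\ (2022) use bounded clique
size or diamond-freeness, and Franquesa Mon\'es et al.\ (2026) bound
the number of tests in terms of the largest undirected clique.

The results we know of on confined search treat one constraint at a
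time. Auvray and Wehenkel (2008) prove that single-edge hill climbing
over chordal graphs reaches an inclusion-optimal model whenever the
distribution is perfect with respect to an undirected graph.
Chickering and Meek (2002) show by example that GES can fail when it
is allowed only as many parents as the generative structure has, and
Chickering (2002) asks whether some larger allowance is enough. The
parent-bound case of our Theorem~\ref{th:general} says that none is,
once the generative structure may have four parents per node.

Hybrid methods restrict the search to a fixed set of candidate edges.
Nandy et al.\ (2018) show that GES can fail when restricted to the
true skeleton or moral graph, and they repair it by relaxing the
restriction adaptively. Such restrictions refer to particular
variables, whereas ours depend only on the shape of the graph.

Our distributions are assembled from copied bits and parities. Devices
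of this kind are familiar from hardness proofs for structure learning
(Dasgupta, 1999; Srebro, 2003). There they shape the global optimum;
we use them to dictate the path taken by a greedy search.

\section{NOTATION AND BACKGROUND} \label{sec:notation}

All variables are discrete. For a DAG $\D$, we write $\Pa^{\D}_V$ for
the parents of $V$, $\D[\W]$ for the subgraph induced by $\W$, and
$\D-V$ for the result of removing $V$. A {\em neighbor} of a node is
any node adjacent to it. A {\em source} has no parents and a
{\em sink} has no children.

An {\em unshielded triple} is a path on three nodes whose endpoints
are not adjacent. It is a {\em v-structure} if both edges point to the
middle node. Two DAGs are {\em equivalent} if they imply the same
independences, which happens exactly when they have the same
adjacencies and v-structures (Verma and Pearl, 1991). A DAG is
{\em decomposable} if it has no v-structure, and it is a {\em forest}
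if no node has two or more parents. A distribution is {\em perfect}
for $\G$ if its independences are exactly those implied by $\G$.

A {\em property} is a class of DAGs closed under renaming the nodes.
Following Chickering and Meek (2015), we call it {\em EIH} if it is
equivalence invariant and hereditary, the latter meaning closed under
taking induced subgraphs. So that the search can start, we assume that
every property holds for the edgeless DAGs.

\subsection{Greedy Equivalence Search}

The states of GES are equivalence classes, and we refer to a state by
any of its members. An {\em insertion} adds one edge to some member of
the current class, and a {\em deletion} removes one. GES starts with
no edges. Its forward phase applies the best insertion until none
improves the score, and its backward phase then does the same with
deletions. {\em Unrestricted GES} (UGES; Chickering and Meek, 2002)
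also starts with no edges, but applies the best operator of either
kind until none improves the score.

We use the BIC score. Define the {\em loss} of a DAG $\D$ for a
distribution $p$ over variables $\mathbf{V}$ to be
\[
\ell_p(\D)=\sum_{V\in\mathbf{V}} H_p(V\mid \Pa^{\D}_V)-H_p(\mathbf{V}),
\]
where $H_p$ is entropy. Given $m$ records from a strictly positive
$p$, the score difference between two DAGs, divided by $m$, converges
to minus the difference of their losses. The score is also
{\em locally consistent} (Chickering, 2002): in the limit, adding
$U\to V$ to $\D$ raises the score if $U$ and $V$ are dependent given
$\Pa^{\D}_V$, and lowers it otherwise. Throughout, ``in the limit''
means with probability tending to one as $m$ grows.

\section{CONFINED GREEDY EQUIVALENCE SEARCH} \label{sec:main}

\begin{definition}
{\bf Confined Search.} For an EIH property $\Pi$, the algorithms
$\Pi$-GES and $\Pi$-UGES are GES and UGES without the operators whose
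result violates $\Pi$. An algorithm {\em identifies} $\G$ if, for every
strictly positive distribution that is perfect for $\G$, it returns
the class of $\G$ in the limit. A confined algorithm is {\em correct}
if it identifies every $\G$ that satisfies $\Pi$.
\end{definition}

\subsection{LARGE-SAMPLE CORRECTNESS}

Call a DAG {\em thin} if every node has at most four parents and the
skeleton can be made acyclic by removing at most four nodes. The
skeleton of a thin DAG has treewidth at most five.

\begin{theorem} \label{th:general}
Let $\Pi$ be an EIH property that holds for every thin DAG but not for
every DAG. Then there are a thin DAG $\G$ and a strictly positive
distribution, perfect for $\G$, such that in the limit the forward
phase of $\Pi$-GES stops at a state that lacks an adjacency of $\G$.
\end{theorem}

No backward phase can supply a missing adjacency. If instead $\Pi$
fails for some thin DAG, then $\Pi$-GES cannot return that DAG.
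Together with the correctness of GES, this gives the following.

\begin{corollary} \label{cor:general}
For an EIH property $\Pi$, the algorithm $\Pi$-GES identifies every
thin DAG if and only if $\Pi$ holds for all DAGs.
\end{corollary}

\subsection{COMPLEXITY MEASURES}

\begin{definition}
{\bf Local Property.} An EIH property is {\em local} if it holds for
$\D$ whenever it holds for $\D[\{V\}\cup\Pa^{\D}_V]$ for every node
$V$.
\end{definition}

The three bounds for which Chickering and Meek (2015) obtain
polynomial guarantees are all local. This is immediate for the number
of parents. For clique size, note that a clique consists of its lowest
node and some parents of that node. The {\em v-width} is the largest
size of a clique among the common children of two non-adjacent nodes,
and the same observation applies to it.

\begin{theorem} \label{th:local}
Let $\Pi$ be a local EIH property.
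\begin{enumerate}
\item $\Pi$-UGES is correct if and only if $\Pi$ is the class of
  edgeless DAGs, of forests, of decomposable DAGs, or of all DAGs.
\item $\Pi$-GES is correct if and only if $\Pi$ is the class of
  edgeless DAGs, of forests, or of all DAGs.
\end{enumerate}
\end{theorem}

Thus neither algorithm is correct under a bound of $k\geq 2$ on the
number of parents, $k\geq 2$ on clique size, or $k\geq 1$ on v-width.
The proof also covers two properties that are not local: planarity,
and a bound of $k\geq 2$ on treewidth (see the remark after
Lemma~\ref{lem:exchange}).

\subsection{GENERATING COUNTEREXAMPLES} \label{sec:example}

Both theorems rest on a method for prescribing the insertions that the
search makes. Suppose that $U$ and $V$ are not adjacent in $\G$ but
have two common parents, and let each parent send its own random bit
to both. Then $U$ and $V$ share two bits, while each parent shares
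only one bit with $V$, so the false edge between $U$ and $V$ scores
best. We use one such device for every step, and we give each a much
larger weight than all the later ones.

\medskip
\noindent{\bf Example:} Let $\G$ have the edge $A_1\to A_2$, edges
from both $A_1$ and $A_2$ to each of $X,P,Q,Y$, and the edge $X\to Y$.
This DAG is decomposable. We can lead the forward phase to the
decomposable DAG that has the false path $X\to P\to Q\to Y$ in place
of $X\to Y$. The only insertions that now improve the score join $X$
and $Y$, and they close a chordless four-cycle. Hence GES confined to
decomposable models fails. \qed
\medskip

For an arbitrary $\Pi$, the difficulty is that the states on the way
to such a trap might themselves be forbidden, in which case we lose
control of the search. We therefore construct a family of DAGs, called
{\em scaffolds}, with two features. First, every DAG is an induced
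subgraph of a scaffold. Second, each scaffold that is not thin is the
only way forward from a state that the search can be made to reach
through thin DAGs and smaller scaffolds. A smallest scaffold that
violates $\Pi$ then yields Theorem~\ref{th:general}.

For Theorem~\ref{th:local} the trap must also survive deletions. We
lead the search to give a node a false parent that stands in for a
missing true one. The false edge cannot be deleted until the true edge
is inserted, and $\Pi$ does not allow both at once.

\section{CONCLUSION} \label{sec:conclude}

Every EIH property can safely be used to prune deletions in the manner
of SGES. We have shown that no nontrivial EIH property can be imposed
on the states of GES without losing some thin generative structure. In
particular, an efficient forward phase for SGES on these structures
cannot be obtained by confining the usual forward phase to a
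hereditary class. For local properties, we have listed all the cases
in which confined search is correct.

Several questions remain. Corollary~\ref{cor:general} becomes false if
four parents are replaced by one, because of the Chow-Liu algorithm,
and we do not know whether it holds for two or three. Our result for
UGES assumes a local property, and we do not know whether
Corollary~\ref{cor:general} holds for UGES. Finally, our distributions
use large state spaces and dependences of very different strengths.
They settle the large-sample guarantee for discrete data, but they do
not address binary or Gaussian domains, or how often confinement fails
in practice.

\appendix
\section*{Appendices}

\section{Additional Background}

\subsection{Independence Facts}

We use the following standard facts.

\begin{itemize}
\item[(F1)] Equivalent DAGs have equivalent induced subgraphs. This is
  immediate from the characterization of Verma and Pearl (1991).
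\item[(F2)] Suppose that every independence implied by $\Hr$ is
  implied by $\G$. Then every adjacency of $\G$ is one of $\Hr$, and a
  triple that is unshielded in both is a v-structure in both or in
  neither. Indeed, a set that d-separates the endpoints in $\Hr$ also
  does so in $\G$, and in each graph it omits the middle node exactly
  when the triple is a v-structure.
\item[(F3)] Fix a topological order of $\G$. If a set of predecessors
  of $V$ contains $\Pa^{\G}_V$, then it d-separates $V$ from each
  other predecessor. Also, separation in the moral graph of an initial
  segment of the order implies d-separation (Lauritzen et al., 1990).
\item[(F4)] For any DAG and any finite state spaces of size at least
  two, almost every choice of conditional probability tables gives a
  distribution that is perfect for the DAG (Meek, 1995).
\end{itemize}

\subsection{Properties of the Loss}

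The loss $\ell_p(\D)$ is the Kullback-Leibler divergence from $p$ to
the product of its conditionals $p(V\mid\Pa^{\D}_V)$. It is therefore
non-negative, and it is zero exactly when $\D$ {\em represents} $p$,
that is, when $p$ factors according to $\D$. It is continuous in $p$,
it is the same for equivalent DAGs, and adding an edge cannot increase
it. We measure it in bits.

The {\em product} of several distributions over the same nodes samples
from each of them independently and gives each node the tuple of its
values. Losses add under products.

The {\em copy distribution} on a non-empty set $\W$ gives all nodes of
$\W$ the same fair bit and makes the other nodes constant. Its loss
for $\D$ is the number of sources of $\D[\W]$ minus one. Thus $\D$
represents it exactly when $\D[\W]$ has a single source.

\section{Proofs}

\subsection{Intermediate Result: ``The Steering Lemma''}

A {\em route} is a sequence of DAGs $\D_0,\ldots,\D_t$ in which $\D_0$
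is edgeless, each step adds one edge, and $\D_t$ is not complete. A
{\em rival} at step $i$ is a DAG that results from an insertion
applied to the class of $\D_{i-1}$ and is not equivalent to $\D_i$.
Given a generative DAG $\G$ on the same nodes, a rival is
{\em refuted} if some distribution is represented by $\G$ and by
$\D_i$ but not by the rival.

\begin{lemma} \label{lem:steer}
Suppose that every DAG on a route satisfies $\Pi$ and that every rival
at every step is refuted. Then there is a strictly positive
distribution, perfect for $\G$, for which in the limit the first $t$
steps of both $\Pi$-GES and $\Pi$-UGES follow the route.
\end{lemma}

\noindent{\bf Proof:} Every step has a rival, because some pair of
nodes is not adjacent in $\D_t$. Let $p_i$ be the product of one
refuting distribution for each rival at step $i$. Under $p_i$, each of
these rivals has positive loss. The DAGs $\G$ and $\D_i$ have zero
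loss, and so do all later DAGs on the route and all later rivals,
because they are obtained from $\D_i$ by insertions.

Let $p$ be the product of $N_i$ copies of $p_i$ for each $i$, together
with an independent fair bit at each node. Choose
$N_t,N_{t-1},\ldots,N_1$ in this order, so that every rival
$\mathcal{R}$ at step $i$ satisfies
\[
N_i\,\ell_{p_i}(\mathcal{R})>\sum_{j>i}N_j\,\ell_{p_j}(\D_i).
\]
The right-hand side equals $\ell_p(\D_i)$, so
\[
\ell_p(\D_i)<\ell_p(\mathcal{R})\leq\ell_p(\D_{i-1}).
\]
Because $\G$ represents $p$, we can use (F4) to perturb its tables
into a strictly positive perfect distribution for which these finitely
many strict inequalities still hold. No deletion reduces the loss.
Hence, in the limit, the move to $\D_i$ improves the score and beats
every other move from $\D_{i-1}$. \qed

\subsection{Intermediate Result: ``The Witness Lemma''}

Consider a step that adds $U\to V$ to $\D$, giving $\D^+$. A
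{\em witness} for the step is a set $\W$ that contains $U$ and $V$,
contains no neighbor of $V$ in $\D$, and induces a subgraph with a
single source in both $\G$ and $\D^+$. If $U\to V$ is an edge of $\G$,
then $\{U,V\}$ is a witness.

\begin{lemma} \label{lem:witness}
For such a step, the following hold.
\begin{enumerate}
\item[(a)] If two witnesses, possibly equal, intersect in $\{U,V\}$,
  then every rival whose new edge does not join $U$ and $V$ is
  refuted.
\item[(b)] A rival with new edge $V\to U$ is refuted if some witness
  contains another of $U$'s parents in that rival.
\item[(c)] A rival whose new edge joins $U$ and $V$ differs from
  $\D^+$ on whether some unshielded triple containing that edge is a
  v-structure. If every neighbor of $V$ in $\D$ is adjacent to $U$,
  then the rival has a v-structure $V\to U\leftarrow N$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} For (a) and (b) we use the copy distribution on
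a witness, so it suffices to find two sources there in the rival. In
(a), at least one of the two witnesses contains no neighbor of $V$ in
the rival, and so it induces a disconnected subgraph. In (b), $V$ is a
source of the witness. The rest of the witness has a source other than
$U$, and this node is not adjacent to $V$.

For (c), the rival has the same skeleton as $\D^+$. Any unshielded
triple that avoids the new edge is an unshielded triple of $\D$, and
the two graphs agree on it. Under the additional assumption, each
unshielded triple containing the new edge has middle node $U$, and it
is not a v-structure in $\D^+$. \qed

\subsection{Intermediate Result: ``The Scaffold Lemma''}

A {\em scaffold} has the following nodes, in topological order: four
{\em roots}, two nodes $S$ and $T$, and a {\em tail}
$V_1,\ldots,V_n$. Its edges obey these rules.
\begin{enumerate}
\item The roots are pairwise adjacent, and each is a parent of $S$ and
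  of $T$. We call these six nodes the {\em head}.
\item The {\em spine} edges $S\to V_1$, $T\to V_1$ and
  $V_{j-1}\to V_j$ for $2\leq j\leq n$ are present.
\item Every other edge either goes from a root to a tail node or is a
  {\em chord} $V_i\to V_j$ with $i\leq j-3$.
\item Every tail node has at least two root parents. Call it
  {\em bare} if it has exactly two and has no incoming chord. If a
  tail node is not bare, then every earlier tail node has all four
  roots as parents.
\end{enumerate}
Reordering the roots gives an equivalent scaffold. If all tail nodes
are bare, then the scaffold and all of its subgraphs are thin.

\begin{lemma} \label{lem:scaffold}
Every DAG is an induced subgraph of a scaffold. Furthermore, let $\D$
be a subgraph of a scaffold that contains all edges of the head and
all spine edges up to $V_j$, where $j\geq 1$, and in which the nodes
after $V_j$ are isolated. Then in every DAG equivalent to $\D$, each
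$V_i$ with $i\leq j$ is a descendant of all earlier nodes and has the
same parents as in $\D$.
\end{lemma}

\noindent{\bf Proof:} For the first claim, give every tail node all
four roots, and place the given DAG on $V_3,V_6,\ldots$ in topological
order.

For the second, $S\to V_1\leftarrow T$ is a v-structure. The triples
$(S,V_1,V_2)$ and $(V_{i-2},V_{i-1},V_i)$ along the spine are
unshielded and are not v-structures, so the spine has the same
orientation in every equivalent DAG. No root is the middle of a
v-structure with $S$ and $T$, so each root is a parent of at least one
of them. This gives the claim about descendants, and acyclicity then
orients every edge at $V_i$. \qed

\subsection{Main Result: Proof of Theorem \ref{th:general}}

By Lemma~\ref{lem:scaffold} and heredity, some scaffold violates
$\Pi$. Let $\Q$ be one with the fewest edges. It is not thin, so it
has a last tail node $Y$ that is not bare. Let $X$ be a parent of $Y$
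along a chord if there is one, and any root parent of $Y$ otherwise.
Removing $X\to Y$ from $\Q$ leaves a scaffold $\Hr$. Let $A_1,A_2$ be
two root parents of $Y$ in $\Hr$, and let $B_1,B_2$ be the other
roots, one of which may be $X$. We may assume that the roots are
ordered $A_1,A_2,B_1,B_2$.

\paragraph{The generative structure.}
We define a subgraph $\G$ of $\Q$. The parents of $X$ are $A_1$ and
$A_2$. Every other node before $Y$ has as its parents all the roots
that precede it, except $X$. The nodes after $Y$ keep their parents
from $\Q$. For $Y$ there are two cases.
\begin{itemize}
\item $Y$ is {\em light} if at most four of its incoming edges in $\Q$
  lie off the spine. It then keeps exactly those edges.
\item Otherwise $Y$ is {\em heavy}. Then $X\to Y$ is a chord, and in
  $\Hr$ the node $Y$ has at least two parents other than $A_1$, $A_2$
  and its spine parent. Among them choose distinct $E_1$ and $E_2$,
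  where $E_j=B_j$ if $B_j$ is a parent of $Y$, and $E_j$ is a tail
  node otherwise. The parents of $Y$ in $\G$ are $X$, $E_1$ and $E_2$.
\end{itemize}
In both cases $\G$ contains $X\to Y$, and no node has more than four
parents. Removing the roots leaves only edges into $Y$ and the spine
after $Y$, so $\G$ is thin.

\paragraph{The route.}
We build $\Hr$ in four stages. Within a stage we visit the nodes in
topological order.
\begin{enumerate}
\item Give each head node its parents in reverse order, so that $A_2$
  and $A_1$ come last.
\item Give each tail node its spine parents ($S$ before $T$ for $V_1$)
  and then two roots. Use $B_1,B_2$ for the nodes before $Y$, use
  $A_1,A_2$ for $Y$, and use their two root parents in $\Q$ for the
  later nodes.
\item Give each tail node before $Y$ its incoming chords, and then
  $A_2$ and $A_1$.
\item Give $Y$ its remaining parents in $\Hr$. If $Y$ is heavy, $E_1$
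  and $E_2$ come last.
\end{enumerate}
The DAGs in Stages 1 and 2 are thin. Those in Stages 3 and 4 are
scaffolds with fewer edges than $\Q$. Hence all of them satisfy $\Pi$.
We now refute the rivals of a step that adds $U\to V$ to $\D$.

\paragraph{Rivals that join a different pair.}
We apply Lemma~\ref{lem:witness}(a). If $U\to V$ is in $\G$, we use
the witness $\{U,V\}$ twice. Otherwise $V$ is $Y$ or precedes it, and
we use the following sets $\W_1$ and $\W_2$, which intersect in
$\{U,V\}$.
\begin{itemize}
\item If $V=Y$ is heavy, let $\W_j=\{B_j,E_j,U,Y\}$. Either $U$ is one
  of $A_1,A_2$, and $U\to B_j$ lies in both $\G$ and $\D$, or $U$ is a
  tail node other than $X$, and $B_j\to U$ lies in both. If
  $E_j\neq B_j$, then $B_j\to E_j$ also lies in both. The node $Y$ has
  the parent $E_j$ in $\G$ and the parent $U$ in $\D^+$, so both
  induced subgraphs have a single source. Neither $B_j$ nor $E_j$ is
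  adjacent to $Y$ in $\D$.
\item Otherwise, if the edge is $V_{i-1}\to V_i$, let
  $\W_j=\{A_j,B_j,U,V\}$. In $\G$, the node $A_j$ is a parent of the
  other three. The DAG $\D^+$ contains $A_j\to B_j\to U\to V$, and $V$
  is isolated in $\D$.
\item In all other cases, let $\W_j=\{A_j,U,V\}$. In $\G$, the node
  $A_j$ is a parent of both $U$ and $V$. In $\D$, the node $U$ already
  has $A_j$ as a parent, because $U$ is either a head node or a tail
  node finished earlier in Stage 3. The node $V$ has not yet received
  $A_j$.
\end{itemize}

\paragraph{Rivals that join $U$ and $V$.}
Suppose first that the step belongs to Stage 1 or adds a spine edge.
Let $\W^*$ consist of $V$ and all earlier nodes that are not adjacent
to $V$ in $\D$. This set contains $A_1$, and each of its other nodes
has a parent in $\W^*$ in both $\G$ and $\D^+$. To see this, note that
if $V$ is a head node or $V_1$, then $A_1$ serves as that parent,
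except that $U$ serves for $V$ in $\D^+$. For a later $V$, the set
$\W^*$ is a whole initial segment. Thus $\W^*$ is a witness.

Unless the step adds $T\to V_1$, every neighbor of $V$ in $\D$ is
adjacent to $U$. By Lemma~\ref{lem:witness}(c), the rival has a
v-structure $V\to U\leftarrow N$. Since the nodes after $V$ are
isolated, $N\in\W^*$, and Lemma~\ref{lem:witness}(b) applies.

When the step adds $T\to V_1$, the DAGs equivalent to $\D$ have no
v-structure. Any of them that contains $V_1\to S$ therefore contains
$V_1\to S\to A_1\to T$. So $T\to V_1$ can be added only in the
presence of $S\to V_1$, and the result is equivalent to $\D^+$.
Similarly, any of them that contains $T\to A_1$ contains
$T\to A_1\to S\to V_1$. So $V_1\to T$ can be added only in the
presence of $A_1\to T$, and Lemma~\ref{lem:witness}(b) applies.

In all remaining steps, $V$ is a tail node that already has its spine
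parents. By Lemma~\ref{lem:scaffold}, the new edge must point to $V$,
and $V$ has the same parents in every DAG equivalent to $\D$. The
result is equivalent to $\D^+$, so there is no rival of this kind.

By Lemma~\ref{lem:steer}, there is a strictly positive distribution,
perfect for $\G$, for which the forward phase reaches $\Hr$.

\paragraph{The forward phase stops.}
Consider adding an edge $U\to V$ to a DAG equivalent to $\Hr$. We use
Lemma~\ref{lem:scaffold} throughout.

If $V$ is in the head, then $U$ is too, and so $\{U,V\}=\{S,T\}$. A
root that is a child of $V$ would be a parent of $U$, and the new edge
would close a cycle. Hence the parents of $V$ are the four roots, and
these d-separate $S$ from $T$ in $\G$.

If $V$ is in the tail, then $U$ precedes $V$ and the parents of $V$
are $\Pa^{\Hr}_V$. For $V\neq Y$ this set contains $\Pa^{\G}_V$, so it
d-separates $U$ from $V$ in $\G$ by (F3). For $V=Y$, consider the
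moral graph of $\G$ restricted to the nodes up to $Y$. The only child
of $X$ among these nodes is $Y$. Hence the nodes outside $\{X,Y\}$
that are adjacent to $X$ or $Y$ in this moral graph are $A_1$, $A_2$
and the other parents of $Y$ in $\G$. All of them lie in
$\Pa^{\Hr}_Y$, so this set d-separates $Y$ from $U$ unless $U=X$.

By local consistency, the only insertion that improves the score is
$X\to Y$. Its result is equivalent to $\Q$, which violates $\Pi$. The
forward phase therefore stops at $\Hr$, where $X$ and $Y$ are not
adjacent. \qed

\subsection{Intermediate Result: ``The Exchange Lemma''}

In this subsection and the next, $\Pi$ is a local EIH property for
which at least one of $\Pi$-GES and $\Pi$-UGES is correct. Call a DAG
{\em allowed} if $\Pi$ holds after we add a new node that is a child
of all of its nodes. Being allowed is hereditary and equivalence
invariant, and a DAG satisfies $\Pi$ exactly when each of its parent
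sets induces an allowed DAG.

A node is {\em anchored} in $\F$ if it has a child in every DAG
equivalent to $\F$. The endpoints of a v-structure are anchored, and
so is the middle of any other unshielded triple. A node $X$ is
{\em firm} if it is anchored and every node whose only non-neighbor is
$X$ is also anchored.

\begin{lemma} \label{lem:exchange}
Let $\F$ satisfy $\Pi$, and let $X$ and $Z$ be distinct nodes of $\F$
that are adjacent or have a common child. Suppose that $Z$ has at
least two neighbors, that $\F-X$ and $\F-Z$ are allowed, and that
either $X$ is firm or $\F$ is complete. Then $\F$ is allowed.
\end{lemma}

\noindent{\bf Proof:} Suppose that $\F$ is not allowed. Add a sink $Y$
to $\F$ in two ways. In $\G$ its parents are all nodes but $Z$, and in
$\Hr$ its parents are all nodes but $X$. Both DAGs satisfy $\Pi$, and
they are not equivalent. We show that both algorithms can be made to
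stop at $\Hr$ when the generative structure is $\G$.

Our route first adds the edges of $\F$, completing the parent sets in
topological order. It then adds $Z\to Y$, then the edges into $Y$ from
non-neighbors of $Z$, and finally those from neighbors of $Z$. Every
parent set along the way induces the same graph as it does in $\Hr$,
and is a subset of the corresponding parent set of $\Hr$. Hence $\Pi$
holds throughout.

While we add the edges of $\F$, the DAG $\D^+$ is a subgraph of $\G$.
A rival has the same number of edges as $\D^+$, so by (F2) a
distribution that is perfect for $\D^+$ refutes it. For the step
$Z\to Y$, the set $\{N,Z,Y\}$ is a witness for each neighbor $N$ of
$Z$. There are at least two such neighbors, so
Lemma~\ref{lem:witness} refutes every rival.

Now consider a later step $P\to Y$. Let $\E$ be $\D^+$ without
$Z\to Y$, which is a subgraph of $\G$. By (F2), a rival that is not
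refuted by a distribution perfect for $\E$ joins $P$ and $Y$, and it
agrees with $\D^+$ on every unshielded triple except possibly
$(P,Y,Z)$. So we may assume that $P$ and $Z$ are not adjacent, and
that the rival differs from $\D^+$ only in lacking the v-structure
$P\to Y\leftarrow Z$.

Take a neighbor $N$ of $Z$ in $\F$; it is not yet adjacent to $Y$. For
independent fair bits $\alpha$ and $\beta$, set
\[
Z=N=\alpha,\qquad P=\beta,\qquad Y=\alpha\oplus\beta,
\]
and make the other nodes constant. Both $\G$ and $\D^+$ represent this
distribution. Its entropy is two bits, so a DAG that represents it
must make two of these four nodes functions of their parents. In the
rival, $Y$ is not such a function, because that requires
$P\to Y\leftarrow Z$. Nor is $P$, because that requires the
v-structure $Y\to P\leftarrow N$, which $\D^+$ lacks. Neither $Z$ nor
$N$ is adjacent to both $P$ and $Y$, so each can be such a function
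only by being a child of the other. The rival is therefore refuted,
and Lemma~\ref{lem:steer} leads both algorithms to $\Hr$.

It remains to show that no permitted operator improves on $\Hr$. The
only edge whose deletion could help is the one between $Z$ and $Y$,
because all others belong to $\G$.

Suppose that $\F$ is complete. Every insertion then gives a complete
DAG, which violates $\Pi$. Since $\Hr$ has no v-structure, $X$ is not
in the conditioning set of any deletion of the edge between $Z$ and
$Y$. The path from $Z$ through $X$ to $Y$ is thus active in $\G$, and
the deletion lowers the score.

Suppose instead that $X$ is firm, and let $\Hr'$ be equivalent to
$\Hr$. By (F1), $\Hr'-Y$ is equivalent to $\F$. We claim that $Y$ is a
sink of $\Hr'$. If not, some sink $Q\neq Y$ is a descendant of $Y$.
This node is not anchored in $\F$, so $Q\neq X$, and hence $\Hr'$
contains $Y\to Q$. If $Q$ had a non-neighbor $N\neq X$, then $\Hr'$
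would lack the v-structure $Q\to Y\leftarrow N$ of $\Hr$. If $Q$ were
adjacent to $X$, then $\Hr'$ would have the new v-structure
$X\to Q\leftarrow Y$. So $X$ is the only non-neighbor of $Q$, which
contradicts firmness and proves the claim.

An insertion between two nodes of $\F$ therefore removes an
independence that holds in $\F$, and hence in $\G$, so it lowers the
score. Because $X$ is anchored, it is an ancestor of $Y$ in $\Hr'$.
The only other insertion is thus $X\to Y$, which violates $\Pi$.
Finally, the deletion of $Z\to Y$ conditions on all nodes of $\F$
except $X$ and $Z$. Given this set, $\G$ has an active path from $Z$
to $X$ to $Y$, which passes through a common child of $Z$ and $X$ if
they are not adjacent. Both algorithms stop at $\Hr$, a contradiction.
\qed

\medskip
\noindent{\bf Remark:} When $\F$ is complete with $r\geq 3$ nodes, the
counterexample does not need locality. It needs only that $\Pi$ fails
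for the complete DAG on $r+1$ nodes and holds for all other
decomposable DAGs on those nodes. This is so for treewidth at most
$r-1$, and for planarity when $r=4$.

\subsection{Intermediate Result: ``One V-Structure Forces Everything''}

\begin{lemma} \label{lem:minimal}
Suppose that every proper induced subgraph of $\F$ is allowed, and
that some anchored node of $\F$ has a neighbor of degree at least two.
Then $\F$ is allowed. The second condition holds whenever $\F$ has a
v-structure.
\end{lemma}

\noindent{\bf Proof:} The first condition implies that $\F$ satisfies
$\Pi$. Let $X$ be the anchored node. If $X$ is firm, we apply
Lemma~\ref{lem:exchange}. Otherwise, after passing to an equivalent
DAG, there is a sink $Q$ whose only non-neighbor is $X$. Let $X'$ be a
child of $X$. The triple $X\to X'\to Q$ is unshielded, so $X'$ is
anchored. Any node whose only non-neighbor is $X'$ is adjacent to $X$
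and is a parent of $Q$, so it is anchored as well. Thus $X'$ is firm.
The DAG $\F$ is not just the path $X\to X'\to Q$, in which $X$ is not
anchored, so $Q$ has at least two neighbors. We apply
Lemma~\ref{lem:exchange} to $X'$ and $Q$. \qed

\begin{lemma} \label{lem:small}
If the edgeless DAG on two nodes is allowed, then so is every DAG that
has at most three nodes and at least one edge.
\end{lemma}

\noindent{\bf Proof:} We first show that the three-node path without a
v-structure is allowed. Start with the four edges $X_i\to Z_j$ for
$i,j\in\{1,2\}$. Add a sink $Y$, with parents $X_1,X_2$ in $\G$ and
with parents $Z_1,Z_2$ in $\Hr$. Our route adds the four edges, then
$Z_1\to Y$, and then $Z_2\to Y$. All of these DAGs satisfy $\Pi$.

The first four steps give subgraphs of $\G$, and their rivals are
refuted as in Lemma~\ref{lem:exchange}. For the step $Z_j\to Y$, both
sets $\{X_i,Z_j,Y\}$ are witnesses. The current DAG is the only member
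of its class, so the only rival joining $Z_j$ and $Y$ adds $Y\to Z_j$.
Lemma~\ref{lem:witness} thus refutes all rivals, and the search can be
led to $\Hr$, which is also the only member of its class.

At $\Hr$ no deletion improves the score, because the path
$Z_j\leftarrow X_1\to Y$ is active in $\G$. Joining $X_1$ to $X_2$, or
$Z_1$ to $Z_2$, does not improve it either. Correctness therefore
requires that some insertion $X_i\to Y$ be permitted, so
$Z_1\leftarrow X_i\to Z_2$ is allowed.

By heredity, all DAGs on two nodes are allowed. The triangle is
allowed by Lemma~\ref{lem:exchange}. Lemma~\ref{lem:minimal} now gives
the v-structure, and then the four-cycle
$X\to N_1\to B\leftarrow N_2\leftarrow X$. Form $\F$ from this
four-cycle by adding a node $Z$ with edges $X\to Z$, $Z\to N_1$ and
$Z\to N_2$. Then $\F$ satisfies $\Pi$, and both $\F-X$ and $\F-Z$ are
copies of the four-cycle. The node $X$ is anchored, and it is firm
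because its only non-neighbor $B$ is also not adjacent to $Z$. By
Lemma~\ref{lem:exchange}, $\F$ is allowed. So is $\F[\{X,Z,B\}]$, an
edge together with an isolated node, which was the last case. \qed

\begin{lemma} \label{lem:all}
If the edgeless DAG on two nodes is allowed, then every DAG is
allowed.
\end{lemma}

\noindent{\bf Proof:} By Lemma~\ref{lem:small} and repeated use of
Lemma~\ref{lem:exchange}, all complete DAGs are allowed. Let $s\geq 3$
be the size of the smallest edgeless DAG that is not allowed, with
$s=\infty$ if there is none. We first show that every DAG without $s$
pairwise non-adjacent nodes is allowed.

Let $\M$ be a counterexample with the fewest nodes, say $r$, and among
these with the most edges. It is neither edgeless nor complete, and
$r\geq 4$ by Lemma~\ref{lem:small}. Some node $X$ has at least two
non-neighbors. Otherwise all degrees would be at least $r-2\geq 2$,
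and $\M$ would contain an unshielded triple and hence an anchored
node, contrary to Lemma~\ref{lem:minimal}.

Choose a non-isolated node $Z\neq X$, a non-neighbor $N\neq Z$ of $X$,
and a fourth node $C$. Form $\F$ by adding to $\M$ a sink $K$ whose
parents are all nodes except $C$. Every parent set of $\F$ induces a
proper subgraph of $\M$, so $\F$ satisfies $\Pi$. Because $K$ has only
one non-neighbor, $\F$ has no $s$ pairwise non-adjacent nodes. We
check the other conditions of Lemma~\ref{lem:exchange}.
\begin{itemize}
\item $\F-X$ has $r$ nodes. Compared with $\M$, it loses at most $r-3$
  edges and gains $r-2$, so it is allowed by the choice of $\M$.
\item $\F-Z$ has $r$ nodes and contains the v-structure
  $X\to K\leftarrow N$, so it is allowed by Lemma~\ref{lem:minimal}.
\item $K$ is a common child of $X$ and $Z$, and $Z$ has at least two
  neighbors.
\item $X$ is anchored. Any node $Q$ whose only non-neighbor is $X$
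  lies in the v-structure $Q\to K\leftarrow X$, so $X$ is firm.
\end{itemize}
Hence $\F$ is allowed, and so is $\M$, a contradiction.

It remains to show that $s=\infty$. If not, take $s$ isolated nodes,
call two of them $X$ and $Z$, and form $\F$ by adding two adjacent
nodes that are children of both $X$ and $Z$. None of $\F-X$, $\F-Z$
and the parent sets of $\F$ contains $s$ pairwise non-adjacent nodes,
so all are allowed. The node $X$ is anchored. Since $\F$ still has an
isolated node, no node has $X$ as its only non-neighbor, so $X$ is
firm. By Lemma~\ref{lem:exchange}, $\F$ is allowed, which contradicts
the definition of $s$. \qed

\subsection{Main Result: Proof of Theorem \ref{th:local}}

Suppose that one of the two algorithms is correct. If the one-node DAG
is not allowed, then $\Pi$ is the class of edgeless DAGs. If it is
allowed but no two-node DAG is, then $\Pi$ is the class of forests. If
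the edgeless two-node DAG is allowed, then $\Pi$ holds for all DAGs by
Lemma~\ref{lem:all}. In the remaining case, a single edge is allowed
and every allowed DAG is complete. Lemma~\ref{lem:exchange} shows that
all complete DAGs are allowed, so $\Pi$ is the class of decomposable
DAGs. We now examine these four classes.

\paragraph{Edgeless DAGs and all DAGs.}
The first case is trivial. In the second, GES is correct by Chickering
(2002), and UGES is correct by Chickering and Meek (2002,
Corollary~5).

\paragraph{Forests.}
This is the argument behind the Chow-Liu algorithm. Suppose that the
current adjacencies form a proper subset of those of $\G$. Each
missing edge of $\G$ can be inserted, and a permitted insertion
between $U$ and $V$ reduces the loss by the mutual information
$I(U;V)$. If $U$ and $V$ lie in different components of $\G$, this is
zero. If they are connected but not adjacent in $\G$, then the path
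between them has a missing edge, with endpoints $A$ and $B$ where $A$
is nearer to $U$. We have
\[
I(A;B)-I(U;V)=I(A;B\mid V)+I(A;V\mid U),
\]
which is positive by perfectness, because $A\neq U$ or $B\neq V$. So
both algorithms insert only true edges until they reach $\G$, where no
operator improves the score.

\paragraph{Decomposable DAGs.}
Auvray and Wehenkel (2008, Proposition~2) prove the following for a
consistent and locally consistent score, such as BIC in the limit. If
the distribution is perfect for an undirected graph, then every local
maximum under single-edge changes among chordal graphs is a minimal
chordal graph that represents it. Classes of decomposable DAGs
correspond to chordal graphs, and these single-edge changes are the
operators of $\Pi$-UGES. When $\G$ is decomposable, the only minimal
graph is its skeleton. Hence $\Pi$-UGES is correct.

To see that $\Pi$-GES is not, take $\G$ from the example of
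Section~\ref{sec:example}, and let $\Hr$ be the DAG with
$X\to P\to Q\to Y$ in place of $X\to Y$. Visit the nodes in the order
$A_1,A_2,X,P,Q,Y$, and give each its parents in $\Hr$ in reverse
order. All DAGs on this route are decomposable. A step $U\to V$ that
is not in $\G$ has the witnesses $\{A_1,U,V\}$ and $\{A_2,U,V\}$. At
every step, each neighbor of $V$ is adjacent to $U$, and the set
$\W^*$ from the proof of Theorem~\ref{th:general} is a witness with
source $A_1$. Lemmas~\ref{lem:witness} and~\ref{lem:steer} therefore
lead the forward phase to $\Hr$.

The conditioning set of any insertion at $\Hr$ contains $A_1$ and
$A_2$, because $\Hr$ has no v-structure and these nodes are adjacent
to both endpoints. Such a set separates $X$ from $Q$, and $P$ from
$Y$, in $\G$. The only other non-adjacent pair is $X,Y$, and joining
it creates a chordless four-cycle and hence a v-structure. The forward
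phase thus stops without the edge between $X$ and $Y$. \qed

\end{document}
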